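# The critical order of proper efficiency for $C^{0,1}$ and smoother vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem $\min_C f(x)$, $g(x)\in -K$, with a nonempty compact feasible set in $\mathbb{R}^n$ and an objective of class $C^{r,\alpha}$ with values in a Banach space. Let the closed convex cone $C$ be normal, and let $q\in[1,\infty]$ be the infimum of the exponents for which it satisfies a lower estimate. We prove that properly efficient points (p-minimizers) of every order greater than
$$\kappa=1+\Big(1-\frac1q\Big)\min\Big\{q,\frac{n}{r+\alpha}\Big\}$$
exist, and that their values are dense among the efficient values. For every such cone and every order $1\leqslant k<\kappa$ we construct a problem on a cube with no p-minimizer of order $k$, even locally. For $C^{0,1}$ data the order $n+1$ is reached for every normal cone, and the order $\kappa$ is reached for the positive cone of $L^q$. For $C^\infty$ data and a normal cone every order greater than one is reached, whereas order one is guaranteed only when the cone has a bounded base. For finitely many objectives these results give trade-off bounds that do not depend on the number of objectives.

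*Keywords:* Vector optimization; Properly efficient points of higher order; Locally Lipschitz data; Density theorems; Normal cones

## 1. Introduction

The subject of this paper is the vector optimization problem
$$\min{}_C f(x),\qquad g(x)\in -K, \tag{1}$$
where $f$ maps $\mathbb{R}^n$ into a real Banach space $Y$ and $C$ is a closed convex cone, $\{0\}\neq C\neq Y$. The constraint enters only through the feasible set $X=g^{-1}(-K)$, which is assumed nonempty and compact. Thus there are finitely many variables, while the number of objectives is unrestricted. This is the case, for instance, when there is one objective for each scenario or each instant of time. No convexity is assumed.

An efficient point is properly efficient when every gain has to be paid for by a proportional loss [13,17]. In finite dimensions, for a pointed cone, such points exist and approximate all efficient values. This principle goes back to Arrow, Barankin and Blackwell [1], and to Henig [17] in the nonconvex case. However, the best general trade-off constant deteriorates as the number of objectives grows.

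In normed spaces, Borwein and Zhuang [5] proved density of the points with bounded trade-offs (super efficient points) when the cone has a bounded base. They also showed that this assumption is essential for existence [4]. Its role in related density theorems is discussed in [6,8,20]. It excludes the positive cones of $L^q[0,1]$, $q>1$, and of $C[0,1]$. Proper efficiency with infinitely many criteria is also studied in [7].

Ginchev, Guerraggio and Rocca [15] introduced properly efficient points (p-minimizers) of order $k$, for which the loss is at least a multiple of the $k$th power of the gain. They proved that for $C^{0,1}$ data every isolated minimizer of order $k\geqslant1$ is of this kind. In [16] they characterized these points in normed spaces through trade-offs. The same type of growth condition underlies Bednarczuk's results on the stability of efficient values [2,3]. These works describe the properties of a p-minimizer of order $k$. Here we ask for which $k$ a problem must have one.

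The answer depends on the number $n$ of variables, the smoothness $\sigma=r+\alpha$ of $f\in C^{r,\alpha}$, and an index $q\in[1,\infty]$ of the cone. The index equals $q$ for the positive cone of $L^q[0,1]$. Put
$$\kappa(q,s)=1+\Big(1-\frac1q\Big)\min\{q,s\}. \tag{2}$$
We show that for every normal cone the critical order is $\kappa(q,n/\sigma)$. Above it, p-minimizers exist and their values are dense among the efficient values. Below it, there may be none. For $C^{0,1}$ data the critical order is $n+1$ in $C[0,1]$ and $\min\{2,1+n/2\}$ in $L^2[0,1]$, and in both cases it is attained. If the cone is not normal, no order is guaranteed even for $C^\infty$ data.

The main case is $n/\sigma<q$, where the dimension of the decision space compensates for the poor geometry of the cone. We know of no earlier existence theorem in which the order depends on the dimension and the smoothness in this way.

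Several tools have classical models. The potential in Section 3 is built as in Rockafellar's theorem on cyclically monotone operators [21]. Taylor polynomials are used at each scale as in Yomdin's quantitative Sard theorem [22]. Lemma 4.1 is a variant of the known bound for power sums of the edges of a Euclidean minimal spanning tree, see [14]. The examples are in the spirit of Whitney's counterexample [23].

The paper is arranged as follows. Section 2 contains the optimality concepts and three lemmas on cones. Section 3 reduces the existence of p-minimizers to an estimate for almost decreasing sequences. Section 4 proves this estimate and the existence and density theorems. Section 5 constructs problems without p-minimizers. Section 6 combines the two parts and treats finitely many objectives.

## 2. Optimality concepts and lower estimates of the cone

The space $\mathbb{R}^n$ is Euclidean and $B$ is its closed unit ball. For an integer $r\geqslant0$ and $0<\alpha\leqslant1$, the class $C^{r,\alpha}$ consists of the $r$ times continuously differentiable maps whose $r$th derivative is locally $\alpha$-Hölder. We always write $\sigma=r+\alpha$. We put
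$$\rho(y)=\operatorname{dist}(y,-C).$$
This function is sublinear, vanishes exactly on $-C$, and satisfies $\rho(y)\leqslant\|y\|$. In $\ell^q$ and $c_0$ it is the norm of the positive part of $y$.

**Definition 2.1.** Let $x^0\in X$.

(i) The point $x^0$ is an e-minimizer if, for some neighbourhood $U$ of $x^0$, no $x\in U\cap X$ satisfies $f(x)-f(x^0)\in-C\setminus\{0\}$. It is a strong e-minimizer if, for some $U$, no $x\in U\cap X$ other than $x^0$ satisfies $f(x)-f(x^0)\in -C$.

(ii) The point $x^0$ is a p-minimizer of order $k\geqslant1$ if, for some neighbourhood $U$ of $x^0$ and some $a>0$,
$$\rho\big(f(x)-f(x^0)\big)\geqslant a\|f(x)-f(x^0)\|^k\quad\text{for all }x\in U\cap X. \tag{3}$$

A minimizer is called global if $U=\mathbb{R}^n$ can be taken. The efficient values are the values of the global e-minimizers.

By [15, Proposition 3.2], part (ii) agrees with the definition given there through the oriented distance. Every p-minimizer is an e-minimizer.

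The next notion is borrowed from the theory of Banach lattices, where it is stated for disjoint vectors [18, Section 1.f].

**Definition 2.2.** Let $1\leqslant q\leqslant\infty$. The cone $C$ satisfies a lower $q$-estimate with constant $\Lambda\geqslant1$ if
$$\Big(\sum_i\|c_i\|^q\Big)^{1/q}\leqslant\Lambda\Big\|\sum_ic_i\Big\| \tag{4}$$
for every finite family $c_i\in C$. For $q=\infty$ the left-hand side is the maximum.

A lower $q$-estimate implies the estimates with larger exponents. The lower $\infty$-estimate says that $C$ is normal, that is,
$$\|c\|\leqslant\Lambda\|c+c'\|\quad\text{for all }c,c'\in C. \tag{5}$$
The *index* of a normal cone is the infimum of the exponents $q\in[1,\infty]$ for which it satisfies a lower $q$-estimate.

The lower $1$-estimate says that the convex hull of the unit vectors of $C$ has positive distance from $0$. By separation, it holds exactly when $C$ has a bounded base.

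**Example 2.1.** For $q<\infty$ the positive cones of $L^q[0,1]$ and $\ell^q$ satisfy (4) with $\Lambda=1$. Disjoint unit vectors show that their index is $q$. The positive cones of $C[0,1]$, $c_0$ and $\ell^\infty$ are normal and have index $\infty$. The cone of nonnegative functions in $C^1[0,1]$ is not normal.

For a family $(c_i)$ and a set $S$ of indices we write $c(S)=\sum_{i\in S}c_i$. The first lemma says that, near a subspace of small dimension, a normal cone behaves as if it had a bounded base.

**Lemma 2.1.** *Assume (5). Let $V\subseteq Y$ be a linear subspace of dimension at most $\Delta$, and let $b_1,\dots,b_J\in C$. Then*
$$\sum_j\|b_j\|\leqslant2\Delta\Lambda\Big\|\sum_jb_j\Big\|+(\Delta+1)\sum_j\operatorname{dist}(b_j,V).$$

**Proof.** By Auerbach's lemma and the Hahn–Banach theorem, there are at most $\Delta$ functionals $\xi_l\in Y^*$ of norm one such that $\|v\|\leqslant\sum_l|\xi_l(v)|$ on $V$. Comparing $b_j$ with a nearest point of $V$, we get
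$$\|b_j\|\leqslant\sum_l|\xi_l(b_j)|+(\Delta+1)\operatorname{dist}(b_j,V).$$
For each $l$, split the indices according to the sign of $\xi_l(b_j)$. Then (5) gives $\sum_j|\xi_l(b_j)|\leqslant2\Lambda\|\sum_jb_j\|$. □

**Lemma 2.2.** *Assume (4) with $q<\infty$, and let $c_1,\dots,c_N\in C$. Let $(U_P)$ be a finite family of subsets of $\{1,\dots,N\}$ such that each index belongs to at most $m\geqslant1$ of them. Then*
$$\sum_P\|c(U_P)\|^q\leqslant2m(2\Lambda^2)^q\Big\|\sum_ic_i\Big\|^q.$$

**Proof.** Select each label $P$ independently with probability $1/(2m)$. Let $U'_P$ consist of the indices of $U_P$ that lie in no $U_{P'}$ with $P'\neq P$ selected.

Each $i\in U_P$ belongs to $U'_P$ with probability at least $1/2$. Hence $\mathbb{E}\,c(U'_P)-\frac12c(U_P)\in C$. By (5) and Jensen's inequality,
$$\|c(U_P)\|^q\leqslant(2\Lambda)^q\,\mathbb{E}\|c(U'_P)\|^q.$$
The sets $U'_P$ with $P$ selected are disjoint. Apply (4) to their sums and to the sum of the remaining vectors. This gives
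$$\sum_{P\text{ selected}}\|c(U'_P)\|^q\leqslant\Lambda^q\Big\|\sum_ic_i\Big\|^q.$$
The set $U'_P$ is independent of the selection of $P$. Therefore the expectation of the left-hand side is $(2m)^{-1}\sum_P\mathbb{E}\|c(U'_P)\|^q$, and the claim follows. □

**Lemma 2.3.** *Let $C$ be normal with index $q$, and let $1<q_1<q$. Then for arbitrarily large $N$ there are unit vectors $c_1,\dots,c_N\in C$ with $\|\sum_ic_i\|\leqslant N^{1/q_1}$.*

**Proof.** Suppose not. Using (5) for the finitely many small $N$, we find $\Gamma$ such that $N\leqslant\Gamma\|\sum_ic_i\|^{q_1}$ for every family of $N$ unit vectors of $C$.

Now take any finite family in $C$ whose sum has norm one, and let $S=\{i:\|c_i\|\geqslant t\}$, where $t>0$. By (5), $\|\sum_{i\in S}tc_i/\|c_i\|\|\leqslant\Lambda$. Hence $\#S\leqslant\Gamma(\Lambda/t)^{q_1}$, and $S$ is empty for $t>\Lambda$. Summation over dyadic values of $t$ gives a lower estimate with every exponent greater than $q_1$. This contradicts $q_1<q$. □

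## 3. Chains and scalarization

In this section $f$ is continuous and $\operatorname{diam}f(X)\leqslant1$.

**Definition 3.1.** A *chain* consists of points $z_1,\dots,z_{N+1}\in X$ and vectors $c_i\in C$, $e_i\in Y$ such that
$$f(z_{i+1})-f(z_i)=e_i-c_i\quad(1\leqslant i\leqslant N),\qquad\sum_i\|e_i\|\leqslant2.$$

Along a chain the objective decreases, apart from errors of bounded total size. A uniform bound for the decrements produces p-minimizers.

**Proposition 3.1.** *Let $k\geqslant1$, and suppose that $\sum_i\|c_i\|^k\leqslant M$ for every chain. Put $M'=(M^{1/k}+2)^k$. Then for every $\bar x\in X$ and $0<\varepsilon\leqslant1$ there is $x^0\in X$ such that $\rho(f(x^0)-f(\bar x))\leqslant\varepsilon$ and*
$$\rho\big(f(x)-f(x^0)\big)\geqslant\frac{\varepsilon}{4M'}\|f(x)-f(x^0)\|^k\quad\text{for all }x\in X.$$
*If the hypothesis holds for a sequence of orders $k_j$, with constants $M_j$, then some $x^0$ with $\rho(f(x^0)-f(\bar x))\leqslant\varepsilon$ is a global p-minimizer of all these orders.*

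**Proof.** Take a finite sequence in $f(X)$ and denote its increments by $d_i$. We can write $d_i=e_i-c_i$ with $c_i\in C$ and $\|e_i\|\leqslant\min\{1,2\rho(d_i)\}$.

Cut the sequence into consecutive pieces, ending a piece as soon as its sum of $\|e_i\|$ reaches $1$. There are at most $1+\sum_i\|e_i\|$ pieces, and each comes from a chain. By Minkowski's inequality each piece contributes at most $M'$ to $\sum_i\|d_i\|^k$. Thus
$$\sum_i\|d_i\|^k\leqslant M'\Big(1+2\sum_i\rho(d_i)\Big).$$

For $y\in f(X)$ define
$$\Phi(y)=\sup\sum_i\Big(\frac{\|d_i\|^k}{2M'}-\rho(d_i)\Big).$$
The supremum is over the finite sequences in $f(X)$ starting at $y$, including the one with no steps. Then $0\leqslant\Phi\leqslant1/2$. Placing $y$ in front of a sequence that starts at $y'$, we obtain
$$\Phi(y')-\Phi(y)\leqslant\rho(y'-y)-\frac{\|y'-y\|^k}{2M'}. \tag{6}$$
In particular $\Phi$ is $1$-Lipschitz.

Let $x^0$ solve the scalar problem
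$$\min\ \rho\big(f(x)-f(\bar x)\big)+\varepsilon\Phi\big(f(x)\big),\qquad x\in X.$$
Comparison with $\bar x$ gives $\rho(f(x^0)-f(\bar x))\leqslant\varepsilon$. For $x\in X$ and $d=f(x)-f(x^0)$, the subadditivity of $\rho$ and (6) give
$$0\leqslant(1+\varepsilon)\rho(d)-\frac{\varepsilon}{2M'}\|d\|^k.$$
This proves the first assertion.

For the second, repeat the last step with $\sum_{j\geqslant1}2^{-j}\Phi_j$ in place of $\Phi$, where $\Phi_j$ corresponds to $k_j$. □

## 4. Existence and density of p-minimizers

Let $f$ be of class $C^{r,\alpha}$, and let $T_x$ be its Taylor polynomial of degree $r$ at $x$. After a dilation of the variables and division of $f$ by a constant, we have
$$X\subseteq B,\qquad\operatorname{diam}f(X)\leqslant1,\qquad\|f(z)-T_x(z)\|\leqslant\|z-x\|^\sigma\quad(x,z\in2B). \tag{7}$$

In Propositions 4.1–4.3 we assume (4) and (7). We put
$$s=\frac n\sigma,\qquad\Delta=\binom{n+r}{r},\qquad\delta=\frac1{4(\Delta+1)\Lambda}.$$
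The sign $\lesssim$ denotes an inequality up to a factor depending only on $n,r,\alpha,q,\Lambda$ and, where it occurs, $k$.

Every chain satisfies $\|\sum_ic_i\|\leqslant3$. Consequently
$$\|c(S)\|\leqslant3\Lambda\ \text{ for every }S,\qquad\Big(\sum_i\|c_i\|^q\Big)^{1/q}\leqslant3\Lambda. \tag{8}$$

Write $E(S)=\sum_{i\in S}\|e_i\|$. Let $V_x$ be the linear span of the coefficients of $T_x$, so that $\dim V_x\leqslant\Delta$. For an interval of indices $I=[a,b)$ we have $c(I)=f(z_a)-f(z_b)+\sum_{i\in I}e_i$. Hence, for $x\in2B$,
$$\operatorname{dist}\big(c(I),V_x\big)\leqslant\|z_a-x\|^\sigma+\|z_b-x\|^\sigma+E(I). \tag{9}$$

The first estimate uses only the normality of the cone.

**Proposition 4.1.** *Every chain satisfies $\sum_i\|c_i\|^{1+s}\lesssim1$.*

**Proof.** Fix $x\in2B$. Let $i_1<\dots<i_J$ be the indices $i\leqslant N$ with $\|z_i-x\|^\sigma\leqslant\delta\|c_i\|$, and put $F(x)=\sum_j\|c_{i_j}\|$.

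For $j<J$ let $b_j=c([i_j,i_{j+1}))$. By (5), $\|c_{i_j}\|\leqslant\Lambda\|b_j\|$. By (9),
$$\sum_{j<J}\operatorname{dist}(b_j,V_x)\leqslant2\delta F(x)+2.$$
Lemma 2.1 and (8) now give
$$F(x)\leqslant3\Lambda+\Lambda\big(6\Delta\Lambda^2+(\Delta+1)(2\delta F(x)+2)\big).$$
The coefficient of $F(x)$ on the right is $1/2$. Therefore $F(x)\lesssim1$.

The index $i$ contributes to $F$ on the ball with centre $z_i$ and radius $(\delta\|c_i\|)^{1/\sigma}$. By (8) this radius is less than one, so the ball lies in $2B$. Integrating $F$ over $2B$, we get $\sum_i\|c_i\|(\delta\|c_i\|)^s\lesssim1$. □

When $q$ is finite the exponent can be lowered. We begin with Lipschitz and Hölder data, for which we need a packing lemma.

**Lemma 4.1.** *Let $z_1,\dots,z_{N+1}\in B$ and $t_1,\dots,t_N\geqslant0$. Suppose that $\|z_a-z_b\|\geqslant t_i$ whenever $a\leqslant i<b$. Then $\sum_it_i^n\leqslant32^n$.*

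**Proof.** Let $Z$ be the set of the points, and let $h$ run through $1/2,1/4,\dots$. Denote by $m(h)$ the number of indices with $t_i\geqslant4h$. These indices cut the sequence into $m(h)+1$ groups at mutual distance at least $4h$.

In each group choose a point $z$ with maximal first coordinate. Take the open ball of radius $h/2$ centred at $z+(3h/2,0,\dots,0)$. Its points have distance strictly between $h$ and $2h$ from this group, and more than $2h$ from the other groups.

So the balls belonging to one value of $h$ are disjoint and lie in $\{x:h<\operatorname{dist}(x,Z)<2h\}$. These sets are disjoint for different $h$ and lie in $2B$. Comparison of volumes gives $\sum_hm(h)(h/2)^n\leqslant2^n$.

Each positive $t_i$ is at most $2$, and so satisfies $4h\leqslant t_i<8h$ for some $h$. Hence $\sum_it_i^n\leqslant\sum_hm(h)(8h)^n\leqslant32^n$. □

**Proposition 4.2.** *Let $r=0$, $1<q<\infty$ and $k=1+s(1-1/q)$. Then every chain satisfies $\sum_i\|c_i\|^k\lesssim1$.*

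**Proof.** Here (7) says that $\|f(z)-f(x)\|\leqslant\|z-x\|^\sigma$. For $I=[a,b)$ it follows that
$$\Big(\sum_{i\in I}\|c_i\|^q\Big)^{1/q}\leqslant\Lambda\big(\|z_a-z_b\|^\sigma+E(I)\big). \tag{10}$$
By Hölder's inequality,
$$\sum_{i\in I}\|c_i\|^k\leqslant\Big(\sum_{i\in I}\|c_i\|^s\Big)^{1-1/q}\Big(\sum_{i\in I}\|c_i\|^q\Big)^{1/q}. \tag{11}$$

Call a nonempty interval $I=[a,b)$ a *loop* if
$$3\Lambda\|z_a-z_b\|^\sigma<\max_{i\in I}\|c_i\|.$$
On an interval that contains no loop, Lemma 4.1 applies with $t_i=(\|c_i\|/(3\Lambda))^{1/\sigma}$. The sum of $\|c_i\|^s$ over such an interval is therefore at most $32^n(3\Lambda)^s$. Put $G=(32^n+1)(3\Lambda)^s$. By (8) and (11), a chain without loops satisfies
$$\sum_i\|c_i\|^k\leqslant3\Lambda G^{1-1/q}.$$

Otherwise, let $I=[a,b)$ be a loop of minimal length. The interval $[a,b-1)$ contains no loop and $\|c_{b-1}\|\leqslant3\Lambda$, so $\sum_{i\in I}\|c_i\|^s\leqslant G$. The definition of a loop and (10) give
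$$\|z_a-z_b\|^\sigma\leqslant E(I)/2.$$
Using (10) and (11) again, we obtain
$$\sum_{i\in I}\|c_i\|^k\leqslant\tfrac32\Lambda G^{1-1/q}E(I).$$

Replace the steps of $I$ by a single step from $z_a$ to $z_b$, with $c=0$ and $e=f(z_b)-f(z_a)$. The result is a chain whose total error is smaller by at least $E(I)/2$, and which has fewer nonzero vectors $c_i$.

After finitely many replacements no loop remains. The initial total error was at most $2$, so the numbers $E(I)$ of the erased loops add up to at most $4$. Adding the contributions of these loops and of the final chain, we get $\sum_i\|c_i\|^k\leqslant9\Lambda G^{1-1/q}$. □

For $r\geqslant1$, a return to a small region of the decision space brings the value back only near a subspace $V_x$, so loops can no longer be erased. We count the returns instead.

**Proposition 4.3.** *Let $1<q<\infty$, $s\leqslant q$ and $k>k_0:=1+s(1-1/q)$. Then every chain satisfies $\sum_i\|c_i\|^k\lesssim1$.*

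**Proof.** Fix $0<t\leqslant1$, and let $i_1<\dots<i_\nu$ be the indices with $\|c_i\|\geqslant t$. It suffices to prove
$$\nu\lesssim t^{-k_0}\log(2/t). \tag{12}$$
Indeed, since $\|c_i\|\leqslant3\Lambda$, the claim then follows by summation over $t=1,1/2,1/4,\dots$.

Partition $B$ into $N_0\lesssim t^{-s}$ cells of diameter at most $(\delta t)^{1/\sigma}$. Assign to $l\in\{1,\dots,\nu\}$ the cell containing $z_{i_l}$. With at most $N_0$ exceptions, each $l$ has a next number $l^+>l$ with the same cell. Put $I_l=[i_l,i_{l^+})$.

Fix $j\in\{1,2,4,\dots\}$. For a cell $P$, let $G_P$ be the set of the numbers $l$ with cell $P$ and $j\leqslant l^+-l<2j$. The intervals $I_l$, $l\in G_P$, are disjoint. Denote their union by $U_P$.

Choose a point $x\in P$. For $l\in G_P$, (4) and (9) give
$$\|c(I_l)\|\geqslant\frac{tj^{1/q}}{\Lambda},\qquad\operatorname{dist}\big(c(I_l),V_x\big)\leqslant2\delta t+E(I_l).$$
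Apply Lemma 2.1 to these vectors. Since $2\delta t(\Delta+1)=t/(2\Lambda)\leqslant\|c(I_l)\|/2$, the terms containing $\delta$ can be absorbed in the left-hand side. We obtain
$$tj^{1/q}\,\#G_P\lesssim\|c(U_P)\|+E(U_P). \tag{13}$$

Each index $i$ belongs to at most $2j$ of the sets $U_P$. Indeed, if $i_{l'}\leqslant i<i_{l'+1}$ and $i\in I_l$ with $l\in G_P$, then $l\leqslant l'<l+2j$. Hence Lemma 2.2 gives $\sum_P\|c(U_P)\|^q\lesssim j$. Also $E(U_P)\leqslant2$ and $\sum_PE(U_P)\leqslant4j$, so $\sum_PE(U_P)^q\lesssim j$.

Raise (13) to the power $q$ and sum over $P$. The factor $j$ cancels, and we get $\sum_P(\#G_P)^q\lesssim t^{-q}$. By Hölder's inequality,
$$\sum_P\#G_P\lesssim N_0^{1-1/q}t^{-1}\lesssim t^{-k_0}.$$

By (8), $\nu\leqslant(3\Lambda/t)^q$, so the number of relevant values of $j$ is $\lesssim\log(2/t)$. Finally $N_0\lesssim t^{-k_0}$, because $s\leqslant q$ implies $s\leqslant k_0$. This proves (12). □

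**Theorem 4.1.** *Let $C$ satisfy a lower $q$-estimate with constant $\Lambda$, where $1\leqslant q\leqslant\infty$. Let $k>\kappa(q,n/\sigma)$. The value $k=\kappa(q,n/\sigma)$ is also allowed in each of the cases*
$$r=0,\qquad q=\infty,\qquad q\leqslant\max\{1,n/\sigma\}. \tag{14}$$
*Then there is $a>0$, depending only on $n,r,\alpha,q,\Lambda,k$, with the following property.*

*Let $f\in C^{r,\alpha}$ and $R>0$ be such that $X$ and $f/R$ satisfy (7). For every $\bar x\in X$ and $0<\varepsilon\leqslant1$ there is $x^0\in X$ such that $\rho(f(x^0)-f(\bar x))\leqslant\varepsilon R$ and*
$$\rho\big(f(x)-f(x^0)\big)\geqslant a\varepsilon R^{1-k}\|f(x)-f(x^0)\|^k\quad\text{for all }x\in X.$$

**Proof.** Apply Proposition 3.1 to $f/R$. If $q\leqslant\max\{1,s\}$, then $\kappa(q,s)=q$ and the required bound follows from (8). If $q=\infty$, it follows from Proposition 4.1. In the remaining cases it follows from Proposition 4.2 when $r=0$, and from Proposition 4.3 when $r\geqslant1$. A bound for one exponent gives a bound for every larger exponent, because $\|c_i\|\leqslant3\Lambda$. □

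**Theorem 4.2.** *Let $C$ be normal with index $q$, let $X$ be nonempty and compact, and let $f\in C^{r,\alpha}$.*

(i) *There are points that are global p-minimizers of all orders $k>\kappa(q,n/\sigma)$ simultaneously. Their values are dense in the set of efficient values.*

(ii) *Every strong e-minimizer is a limit of points that are p-minimizers of all these orders.*

*If $C$ satisfies the lower $q$-estimate and one of the conditions (14) holds, the order $\kappa(q,n/\sigma)$ may be included. If $f\in C^\infty$, both assertions hold with all orders $k>1$.*

**Proof.** We may assume that $X\subseteq B$ and $\operatorname{diam}f(X)\leqslant1$. For $R\geqslant1$, a chain for $f$ becomes a chain for $f/R$ after division by $R$. So $f$ satisfies the hypothesis of Proposition 3.1 for each order allowed in Theorem 4.1.

This covers every $k>\kappa(q,n/\sigma)$. Indeed, for $q=\infty$ the lower $q$-estimate holds by normality. For $q<\infty$ we use a slightly larger exponent and the continuity of $\kappa$. If $f\in C^\infty$, every $k>1$ is covered by Proposition 4.1 with $r$ large.

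Choose a sequence of admissible orders that decreases to the relevant lower bound, or is equal to it in the endpoint case. Given $\bar x\in X$, Proposition 3.1 yields points $x^j$ with $\rho(f(x^j)-f(\bar x))\to0$ that are global p-minimizers of all these orders. Since $f(X)$ is bounded, they are also global p-minimizers of all larger orders.

Every cluster point $x^*$ of $(x^j)$ satisfies $f(x^*)-f(\bar x)\in-C$. If $f(\bar x)$ is an efficient value, then $f(x^*)=f(\bar x)$, and compactness gives $f(x^j)\to f(\bar x)$. This proves (i).

For (ii), apply the same argument to the intersection of $X$ with a small closed ball centred at the strong e-minimizer $\bar x$. Now $x^*=\bar x$, so $x^j\to\bar x$. For large $j$ the point $x^j$ is interior to the ball, and hence is a p-minimizer for problem (1). □

## 5. Problems without p-minimizers

In this section the feasible set is the cube $Q=[-1/2,1/2]^n$, so the constraints are linear. We use words in an alphabet of $2^n$ letters. The length of a word $w$ is $|w|$, and $w|l$ is its initial segment of length $l$.

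The first lemma builds an objective from a tree of nested wells.

**Lemma 5.1.** *Let $0<\lambda<1/2$ and $\varepsilon_l>0$, with $\sum_l\varepsilon_l\lambda^{-\sigma l}<\infty$. For each nonempty finite word $w$ let $\gamma_w\in C$ satisfy $\|\gamma_w\|\leqslant\varepsilon_{|w|}$. Then there are a compactly supported $f\in C^{r,\alpha}$ and points $x_\omega\in Q$, indexed by the infinite words, such that:*

(a) *$f(x_\omega)=y^*-\sum_{l\geqslant1}\gamma_{\omega|l}$, where $y^*$ does not depend on $\omega$;*

(b) *$\|x_\omega-x_{\omega'}\|\leqslant\sqrt n\,\lambda^l$ whenever $\omega|l=\omega'|l$;*

(c) *no point of $Q$ other than the points $x_\omega$ is an e-minimizer.*

*If $\varepsilon_l=2^{-l^2}$, then $f\in C^\infty$.*

**Proof.** Put $Q_\emptyset=Q$. Given a closed cube $Q_w$ of side $\lambda^{|w|}$, divide it into $2^n$ equal closed cubes $H_{wa}$, one for each letter $a$. Let $Q_{wa}$ be the closed cube of side $\lambda^{|w|+1}$ with the same centre $z_{wa}$ as $H_{wa}$. Let $x_\omega$ be the common point of the cubes $Q_{\omega|l}$. Then (b) holds.

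Choose an even $C^\infty$ function $\beta$ that equals $1$ on $[0,\lambda/2]$, decreases strictly on $[\lambda/2,1/4]$, and vanishes on $[1/4,\infty)$. Put
$$\psi(x)=\prod_{i=1}^n\beta(x_i),\qquad\psi_w(x)=\psi\big(\lambda^{1-|w|}(x-z_w)\big).$$
Thus $\psi_w=1$ on $Q_w$, and $\psi_w=0$ outside $\operatorname{int}H_w$. Fix a unit vector $e\in C$ and define
$$f=-\sum_{l\geqslant1}f_l,\qquad f_l=\sum_{|w|=l}(\gamma_w+2\varepsilon_le)\psi_w.$$

The cubes $H_w$ with $|w|=l$ have disjoint interiors. So the $j$th derivative of $f_l$ is $O(\varepsilon_l\lambda^{-jl})$ for each fixed $j$. The bounds for $j=r$ and $j=r+1$ show that the $\alpha$-Hölder seminorm of the $r$th derivative is $O(\varepsilon_l\lambda^{-\sigma l})$. This proves the assertions on smoothness.

Property (a) holds because $\psi_w(x_\omega)$ equals $1$ when $w$ is an initial segment of $\omega$, and $0$ otherwise.

Let $x\in Q$ differ from all $x_\omega$. There is a longest word $w$ with $x\in Q_w$, and $x\in H_{wa}\setminus Q_{wa}$ for some letter $a$. On this set all functions $\psi_v$ with $v\neq wa$ are constant. A sufficiently small move from $x$ towards $z_{wa}$ stays in this set and strictly increases $\psi_{wa}$. The coefficient of $\psi_{wa}$ in $-f$ belongs to $C\setminus\{0\}$. Hence the move changes $f$ by an element of $-C\setminus\{0\}$, which proves (c). □

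Next we encode a cycle of almost improving steps in finitely many levels of the tree. Let $c_1,\dots,c_N\in C$ be unit vectors, let $u=\sum_ic_i$, and let $\theta>0$. For an interval $I\subseteq\{1,\dots,N\}$ put
$$\langle I\rangle=\|c(I)\|+\frac{\#I}{N}\|u\|.$$
Let $W_i$ be the maximum of $\sum\langle I\rangle^\theta$ over all families of disjoint intervals in $\{1,\dots,i\}$. Put $W_0=0$ and $W=W_N$.

**Lemma 5.2.** *Let $\tau=2^{-n/\theta}$. There are an integer $m\geqslant1$ and vectors $\gamma'_v\in C$, $1\leqslant|v|\leqslant m$, with*
$$\|\gamma'_v\|\leqslant2W^{1/\theta}\tau^{|v|-1},$$
*which have the following property. For each word $v$ of length $m$ there are a word $v'$ of length $m$ and an index $i$ such that*
$$\sum_{l=1}^m\gamma'_{v|l}-\sum_{l=1}^m\gamma'_{v'|l}=\frac uN-c_i.$$

**Proof.** For every interval $I\subseteq(a,b]$ we have $\langle I\rangle^\theta\leqslant W_b-W_a$. In particular the numbers $t_i=W_i/W$, $0\leqslant i<N$, increase strictly and lie in $[0,1)$.

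Identify the words of length $l$, in lexicographic order, with the consecutive half-open subintervals of $[0,1)$ of length $2^{-nl}$. Let $v^-$ denote $v$ without its last letter. Let $J_v$ be the set of those $i$ for which $t_i$ lies in the interval of $v$. If this set is empty, put instead $J_v=\{\min J_{v^-}\}$.

Each $J_v$ is a nonempty interval of integers $[a,b]$. Moreover $J_v\subseteq J_{v^-}$ and $W_b-W_a\leqslant W2^{-n|v|}$. Define
$$\zeta([a,b])=\frac bNu-\sum_{i=1}^ac_i,\qquad\gamma'_v=\zeta(J_{v^-})-\zeta(J_v).$$
If $J_{v^-}=[a,b]$ and $J_v=[a',b']$, then
$$\gamma'_v=\frac{b-b'}{N}u+c\big((a,a']\big)\in C.$$
Each of the two terms has norm at most $(W_b-W_a)^{1/\theta}$. This gives the required bound.

For $m$ large, all sets $J_v$ with $|v|=m$ are singletons, and each singleton $\{i\}$, $0\leqslant i<N$, occurs. The sum along $v$ equals $\zeta(J_\emptyset)-\zeta(J_v)$. If $J_v=\{i-1\}$, choose $v'$ with $J_{v'}=\{i\}$ when $i<N$, and with $J_{v'}=\{0\}$ when $i=N$. In both cases $\zeta(J_{v'})-\zeta(J_v)=u/N-c_i$. □

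**Theorem 5.1.** *Let the feasible set be the cube $Q\subseteq\mathbb{R}^n$.*

(i) *If $C$ is normal with index $q$ and $1\leqslant k<\kappa(q,n/\sigma)$, then some $f\in C^{r,\alpha}$ has no p-minimizer of order $k$.*

(ii) *If $C$ has no bounded base, then some $f\in C^\infty$ has no p-minimizer of order $1$.*

(iii) *If $C$ is not normal, then some $f\in C^\infty$ has no p-minimizer of any order.*

**Proof.** We use Lemma 5.1. By (c), only the points $x_\omega$ have to be considered.

For (i) and (ii) we divide the positions in a word into consecutive blocks. Suppose that the first $j-1$ blocks occupy $L$ positions. Choose unit vectors $c_1,\dots,c_N\in C$ whose sum $u$ satisfies $\|u\|\leqslant N/2$, and choose a factor $\mu>0$. These choices depend on $j$ and are specified below. Apply Lemma 5.2, and let the $j$th block occupy the next $m$ positions. Put
$$\gamma_{wv}=\mu\gamma'_v\qquad(|w|=L,\ 1\leqslant|v|\leqslant m).$$

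These vectors depend only on the letters in the $j$th block. So, given $\omega$, we can change that block alone to obtain $\omega'$ with
$$d:=f(x_{\omega'})-f(x_\omega)=\mu(u/N-c_i).$$
Here $\|d\|\geqslant\mu/2$ and $\rho(d)\leqslant\mu\|u\|/N$. Therefore
$$\frac{\rho(d)}{\|d\|^k}\leqslant2^k\mu^{1-k}\frac{\|u\|}{N}. \tag{15}$$
By (b), $x_{\omega'}\to x_\omega$ as $j\to\infty$. It remains to make the right-hand side of (15) at most $1/j$ while keeping $\|\gamma_w\|\leqslant\varepsilon_{|w|}$.

(i) The hypothesis implies $q>1$. Choose $0<\theta<\min\{q,n/\sigma\}$ and $1<q_1<q$. Choose $q_2>q$ if $q$ is finite, and $q_2=\infty$ otherwise. Since $k<\kappa(q,n/\sigma)$, these numbers can be taken so close to their limiting values that
$$\eta:=1-\frac1{q_1}-(k-1)\Big(\frac1\theta+\frac1{q_1}-\frac1{q_2}\Big)>0.$$
We have $\tau=2^{-n/\theta}<2^{-\sigma}$. Fix $\lambda<1/2$ with $\tau<\lambda^\sigma$, and put $\varepsilon_l=\tau^l$.

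For the $j$th block take the vectors from Lemma 2.3, so that $\|u\|\leqslant N^{1/q_1}$. Put
$$\mu=\frac{\tau^{L+1}}{2W^{1/\theta}}.$$
Then $\|\gamma_w\|\leqslant\varepsilon_{|w|}$ on this block.

The cone satisfies a lower $q_2$-estimate with some constant $\Lambda$. For disjoint intervals $I$, the $\ell^{q_2}$-norm of the numbers $\langle I\rangle$ is therefore at most $(\Lambda+1)\|u\|$. There are at most $N$ such intervals and $\theta<q_2$. By Hölder's inequality,
$$W^{1/\theta}\leqslant(\Lambda+1)N^{1/\theta-1/q_2+1/q_1}.$$
Thus the right-hand side of (15) is at most $N^{-\eta}$ times a constant that depends on $L$ but not on $N$. For large $N$ it is at most $1/j$, and also $\|u\|\leqslant N/2$.

(ii) Take $k=\theta=1$, $\lambda=1/4$ and $\varepsilon_l=2^{-l^2}$. Since $C$ has no bounded base, there are convex combinations of its unit vectors with arbitrarily small norm. Taking rational coefficients and repeating vectors, we obtain unit vectors with $\|u\|/N\leqslant1/(2j)$. For $k=1$ the bound (15) does not depend on $\mu$. So we may take $\mu$ small enough to have $\|\gamma_w\|\leqslant\varepsilon_{|w|}$ on the block.

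(iii) Take again $\lambda=1/4$ and $\varepsilon_l=2^{-l^2}$. Since (5) fails and $\rho(c)\leqslant\|c+c'\|$ for $c'\in C$, there are unit vectors $c_l\in C$ with $\rho(c_l)\leqslant\varepsilon_l^{\,l}$. Fix a letter. For $|w|=l$, put $\gamma_w=\varepsilon_lc_l$ if $w$ ends with this letter, and $\gamma_w=0$ otherwise.

A suitable change of the $l$th letter of $\omega$ changes $f(x_\omega)$ by $d=\pm\varepsilon_lc_l$. Then $\rho(d)/\|d\|^k\leqslant\varepsilon_l^{\,l+1-k}$, which tends to $0$ for every $k$. By (b), $x_\omega$ is not a p-minimizer of any order. □

## 6. The critical order and the number of objectives

Fix $n$ and $C$. We say that the order $k$ is *guaranteed* for a class of objectives if every problem (1) with $f$ in this class and a nonempty compact feasible set has a p-minimizer of order $k$. Theorems 4.2 and 5.1 give the main result.

**Theorem 6.1.** *Let $C$ be a closed convex cone in a Banach space $Y$, with $\{0\}\neq C\neq Y$.*

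(i) *If $C$ is normal with index $q$, then the infimum of the orders guaranteed for $C^{r,\alpha}$ is*
$$1+\Big(1-\frac1q\Big)\min\Big\{q,\frac n{r+\alpha}\Big\}.$$
*It is attained if $C$ satisfies the lower $q$-estimate and one of the conditions (14) holds.*

(ii) *If $C$ is normal, every order $k>1$ is guaranteed for $C^\infty$. If $C$ is not normal, no order is guaranteed for $C^\infty$.*

(iii) *The order $1$ is guaranteed for $C^\infty$ if and only if $C$ has a bounded base.*

The same exponents govern finitely many objectives, once the constants are required to be independent of their number. We state the basic case in the form of Geoffrion's trade-offs.

**Corollary 6.1.** (i) *For each $n$ there is $a_n>0$ with the following property. Let $m$ be arbitrary, let $f_1,\dots,f_m:\mathbb{R}^n\to\mathbb{R}$ be $1$-Lipschitz, and let $X\subseteq B$ be compact. For every $\bar x\in X$ and $0<\varepsilon\leqslant1$ there is $x^0\in X$ with $f_i(x^0)\leqslant f_i(\bar x)+\varepsilon$ for all $i$, and such that, whenever $x\in X$ and $f_i(x)<f_i(x^0)$, some $j$ satisfies*
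$$f_j(x)-f_j(x^0)\geqslant a_n\varepsilon\big(f_i(x^0)-f_i(x)\big)^{n+1}.$$

(ii) *Equip $\mathbb{R}^m$ with the $\ell^q$-norm and the cone $\mathbb{R}^m_+$. If $k>\kappa(q,n/\sigma)$, there is $a>0$, independent of $m$, such that every $f:\mathbb{R}^n\to\mathbb{R}^m$ of $C^{r,\alpha}$-norm at most one has a point $x^0\in Q$ satisfying (3) on all of $Q$. If $1\leqslant k<\kappa(q,n/\sigma)$, there is no such $a$.*

**Proof.** The cone $\mathbb{R}^m_+$ satisfies (4) with $\Lambda=1$ for all $m$. Part (i) follows from Theorem 4.1 with $q=\infty$, $\sigma=1$, $R=2$ and $\varepsilon/2$ in place of $\varepsilon$, since then $\rho(y)=\max\{0,y_1,\dots,y_m\}$. The first assertion of (ii) follows from the same theorem after a dilation of the variables.

For the second, take $f$ from Theorem 5.1(i) with $Y=\ell^q$, or with $Y=c_0$ if $q=\infty$, and scale it to have $C^{r,\alpha}$-norm one. Its truncations to the first $m$ coordinates have norm at most one. They converge to $f$ uniformly on $Q$, because $f(Q)$ is compact. Suppose each truncation had a point satisfying (3) on $Q$ with the same $a$. Then a cluster point of these points would satisfy (3) for $f$, a contradiction. □

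**Remark 6.1.** Suppose that a p-minimizer $x^0$ of order $k$ also satisfies $\|f(x)-f(x^0)\|\geqslant b\|x-x^0\|$ for some $b>0$ and all feasible $x$ near $x^0$. Then (3) makes it an isolated minimizer of order $k$ in the sense of [15]. Hence, if $C$ is normal and $f\in C^{0,1}$ is locally bi-Lipschitz on $X$, every strong e-minimizer is a limit of isolated minimizers of order $n+1$.

**Remark 6.2.** The points of Theorem 4.1 have the stability associated with growth conditions in [2,3]. Let (3) hold on $X$, and let $\|\tilde f-f\|\leqslant\eta$ on $X$. If $x\in X$ and $\tilde f(x)-\tilde f(x^0)\in-C$, then $\rho(f(x)-f(x^0))\leqslant2\eta$, so
$$\|f(x)-f(x^0)\|\leqslant(2\eta/a)^{1/k}.$$
In the setting of Corollary 6.1 this estimate does not depend on the number of objectives.

One endpoint question remains open. Theorem 6.1 gives the value of the critical order for every normal cone, but we have not decided whether it is attained when $r\geqslant1$ and $\max\{1,n/\sigma\}<q<\infty$. The obstacle is the logarithm in (12). We have also not settled attainment in general for cones that fail the lower estimate at their index.
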